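# The price of variance in independent policy gradient for mean-variance team stochastic games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-variance team stochastic games (MV-TSGs) describe agents, such as microgrids, that jointly trade the long-run mean of a common reward against its variance. Hu and Xia state that independent projected gradient ascent finds an $\epsilon$-stationary policy of such a game in $O(1/\epsilon)$ iterations. We show that this rate fails, and we determine the worst-case exponents for ergodic games with exact gradients. For one agent, and for a class containing all turn-based games, $O(\epsilon^{-1/2}+\epsilon^{-3/2}/\alpha)$ iterations suffice with any constant step size $\alpha$. The hidden factor is polynomial in the size of the game, the variance weight and the distribution mismatch. For every positive variance weight, one-agent examples show that neither exponent can be lowered and that no step-size schedule beats the exponent $1/2$. With two agents whose actions enter the reward and the transitions additively, and with step sizes at most one, the exponent rises to $2$. This matches the general upper bound for small steps. All examples have size polylogarithmic in $1/\epsilon$.

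## 1 Introduction

A group of microgrids should exchange power with the main grid both profitably and steadily. Hu and Xia (2025b) express these goals through the long-run mean and variance of the exchange power and model the problem as an MV-TSG. In their mean-variance independent projected gradient ascent algorithm (MV-IPGA), each agent follows its own policy gradient. Every iteration requires a new policy evaluation, so the number of iterations governs the cost of the method.

Their Theorem 1 states that $4L_J(J_{\max}-J_{\min})/\epsilon$ iterations of step size $1/L_J$ produce an $\epsilon$-stationary policy, where $L_J$ is their smoothness constant. The proof bounds the squared norm of the gradient mapping and then uses the result as a bound on the norm. Repairing this step gives the order $\epsilon^{-2}$. The stated rate nevertheless remains plausible. It holds for risk-neutral Markov decision processes (MDPs), and the mean-variance objective differs from an ordinary average reward only by a multiple of the squared mean.

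In this work, we determine how far the repaired bound can be improved. We make three contributions.

- **A sharper upper bound.** In separable games, which include one-agent and turn-based games, the variance term costs at most a factor of order $\epsilon^{-1/2}$ at every step size (Theorem 1). A fixed step size gives $O(\epsilon^{-3/2})$ iterations, and the step size $1/\epsilon$ gives $O(\epsilon^{-1/2})$.
- **A lower bound for every step-size schedule.** These exponents are optimal, even with one agent and nearly uniform transitions (Theorem 2). In particular, the stated $O(1/\epsilon)$ bound is false.
- **A further loss with two agents.** Suppose that the reward is a sum of the agents' contributions, as exchange power is, and that the transitions are also additive. The variance term then raises the exponent from at most $1$ to $2$ when the steps are small (Theorem 3).

Table 1 summarizes the results. Since the examples have polylogarithmic size and distribution mismatch, no polynomial factor in these parameters can compensate for a smaller exponent.

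**Table 1.** Iterations multiplied by the constant step size $\alpha\le1$. Polynomial factors in the game parameters are omitted, $\beta$ is the variance weight, and $\gamma>0$ is arbitrary.

| Games | Upper bound | Lower bound |
|---|---|---|
| Additive, $\beta=0$ | $\epsilon^{-1}\log(1/\epsilon)$ | – |
| Separable, $\beta>0$ | $\epsilon^{-3/2}$ | $\epsilon^{-3/2+\gamma}$, one agent |
| General, $\beta>0$, $\alpha$ at most the inverse smoothness constant | $\epsilon^{-2}$ | $\epsilon^{-2+\gamma}$, two agents, additive |

Section 2 discusses earlier work, and Section 3 describes the model. Sections 4 and 5 give the upper and lower bounds. Section 6 concludes, and the Appendix contains the proofs.

## 2 Literature review

We first discuss mean-variance optimization and then turn to the complexity of policy gradient methods.

### 2.1 Mean-variance optimization

Filar et al. (1989) study variance-penalized MDPs through state-action frequencies. Xia (2020) derives the performance difference formula used below. Xia and Ma (2023) obtain global algorithms by searching over a scalar pseudo mean. Hu and Xia (2025a) extend policy iteration to MV-TSGs and prove finite convergence. These works do not determine the worst-case dependence on the accuracy.

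Our upper bound groups policies by their mean reward at resolution $\sqrt\epsilon$. The idea is related to the counting of near-critical values by Yomdin (1983) and to the grids of Vavasis (1992) for quadratic programs with few negative eigenvalues.

### 2.2 Complexity of policy gradient methods

For discounted MDPs, Agarwal et al. (2021) prove an $O(\epsilon^{-2})$ bound for projected policy gradient, and Xiao (2022) improves it to $O(\epsilon^{-1})$. Kumar et al. (2024) obtain the latter rate for average rewards. Liu et al. (2023) allow any constant step size by analyzing the improvement state by state, an idea that we also use.

For Markov potential games, Leonardos et al. (2022) and Cheng et al. (2024) prove $O(\epsilon^{-2})$ bounds. Barakat et al. (2026) obtain the same order for utilities that are concave in the occupancy measures. The mean-variance objective is instead convex in the occupancy measure.

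On the negative side, Cartis et al. (2010) show that the exponent $2$ is sharp for steepest descent on general smooth functions. Li et al. (2021) and Arda and Eryilmaz (2026) give lower bounds for softmax policy gradient and policy mirror descent in risk-neutral MDPs. Anagnostides et al. (2026) prove exponential lower bounds for follow-the-regularized-leader in potential games. None of these results measures the effect of a variance term.

Our constructions draw on the recursive counters used against policy iteration (Melekopoglou and Condon, 1994) and on the approximation of a parabola by composed triangle waves (Yarotsky, 2017). The additional difficulty is to obtain the optimal number of moves for a given gradient size while every state is visited frequently.

## 3 Problem description and modeling

This section introduces the game, the algorithm and the two classes of games that we study.

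### 3.1 Game and algorithm

An MV-TSG has $N$ agents with at most $A$ actions each, $S$ states, a transition kernel $P(s'|s,\mathbf a)$ and a common reward $r(s,\mathbf a)\in[0,1]$. In state $s$, agent $i$ draws its action independently from a distribution $\theta_{i,s}$. We assume that every joint policy $\theta$ induces an irreducible aperiodic chain, with stationary distribution $\pi^\theta$. The distribution mismatch is
$$D=\max_{\theta,\theta',s}\pi^{\theta'}(s)/\pi^\theta(s).$$

Let $\mathbb E_\theta$ denote the steady-state expectation. For a weight $\beta\ge0$, define
$$\eta^\theta=\mathbb E_\theta[r],\qquad f^\theta=r-\beta(r-\eta^\theta)^2,\qquad J(\theta)=\mathbb E_\theta[f^\theta].$$
The team maximizes $J$, whose values lie in $[-\beta,1]$. Let $V^\theta$ and $Q^\theta$ be the relative value and action-value functions for the reward $f^\theta$. Averaging $Q^\theta$ over the other agents' actions gives $\overline Q_i^\theta(s,a_i)$.

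With step sizes $\alpha_t>0$, MV-IPGA performs the simultaneous updates
$$\theta_i^{(t+1)}=\operatorname{Proj}\big(\theta_i^{(t)}+\alpha_t\nabla_{\theta_i}J(\theta^{(t)})\big),$$
where the Euclidean projection is onto the policies of agent $i$. As in Hu and Xia (2025b), stationarity is measured by
$$\mathrm{ST}(\theta)=\max_i\max_{\theta_i'}\langle\theta_i'-\theta_i,\nabla_{\theta_i}J(\theta)\rangle .$$

Let $T_\epsilon$ be the first $t$ with $\mathrm{ST}(\theta^{(t)})\le\epsilon$, or infinity if there is none. To treat all step sizes together, we use the *effective iteration count*
$$K_\epsilon=\sum_{t<T_\epsilon}\min\{1,\alpha_t\epsilon\}.$$
Always $T_\epsilon\ge K_\epsilon$. For a constant step size $\alpha$,
$$T_\epsilon=K_\epsilon\max\{1,1/(\alpha\epsilon)\}.\tag{1}$$

### 3.2 Additive and separable games

A game is *additive* if, in each state, both $r(s,\mathbf a)$ and $P(\cdot|s,\mathbf a)$ are sums of terms that each depend on one agent's action. This structure goes back to Raghavan et al. (1985).

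We call an additive game *separable* if, in each state, the reward depends on at most one agent's action. One-agent games, including those of a centralized controller, are separable. So are turn-based games.

## 4 Upper bounds for independent policy gradient

We first recall two known formulas. We then derive two inequalities and combine them to bound $K_\epsilon$.

**Lemma 1** (Performance difference and gradient; Xia, 2020; Hu and Xia, 2025b, Lemmas 1 and 3). *For all joint policies $\theta,\theta'$,*
$$J(\theta')-J(\theta)=\mathbb E_{\theta'}[Q^\theta(s,\mathbf a)-V^\theta(s)]+\beta(\eta^{\theta'}-\eta^\theta)^2,$$
*and $\nabla_{\theta_{i,s}}J(\theta)=\pi^\theta(s)\overline Q_i^\theta(s,\cdot)$.*

**Lemma 2** (Domination and improvement). *Suppose that the game is separable, or that it is additive and $\beta=0$. Then $\mathrm{ST}(\theta)\le D(1+\beta)$, and for all $\theta,\theta'$,*
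$$J(\theta')-J(\theta)\le ND\,\mathrm{ST}(\theta)+\beta(\eta^{\theta'}-\eta^\theta)^2.\tag{2}$$
*A step of any size $\alpha>0$ from $\theta$ to $\theta^+$ satisfies*
$$J(\theta^+)-J(\theta)\ge\frac{\mathrm{ST}(\theta)\min\{1,\alpha\,\mathrm{ST}(\theta)\}}{4SD}.\tag{3}$$

Appendix A.1 gives the proof. By (2), nearly stationary policies with similar means have similar performance. By (3), the algorithm cannot spend long among them. Counting the possible means gives the following result, proved in Appendix A.2.

**Theorem 1.** *Let $0<\epsilon\le1$, and let the initial policy be arbitrary.*

*(a) If the game is separable, or if it is additive and $\beta=0$, then every step-size sequence satisfies*
$$K_\epsilon\le13NSD^2\Big(\log_2\frac{2D(1+\beta)}{\epsilon}+4\sqrt{\beta/\epsilon}\Big).$$

*(b) In any game, if $J$ is $L$-smooth and all $\alpha_t\le1/L$, then $K_\epsilon\le4S(1+\beta)/\epsilon$.*

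Part (b) is the standard nonconvex estimate and is included for comparison. Together with (1), the theorem gives the upper bounds in Table 1.

## 5 Lower bounds for independent policy gradient

We first show how a game can encode a system of linear equations. We then construct a one-agent example and a two-agent example.

Throughout, $m\ge1$ is a fixed integer, $\beta>0$ is fixed, and $M=2n^m$. The number of levels $n$ is sufficiently large in terms of $m$ and $\beta$.

### 5.1 Encoding linear equations

Each agent has one action called *on* and $A-1\ge1$ identical actions called *off*. We write $a_i=1$ for on and $a_i=0$ for off. The copies serve only to make the uniform policy nearly off. Let $\operatorname{clip}$ denote projection onto $[0,1]$.

**Lemma 3** (Projected step). *Let $x$ be an agent's probability of on in some state. Let $\Delta$ be the step size times the difference between the on and off gradient entries. Then $x^+=\operatorname{clip}(x+\omega\Delta)$ for some $\omega\in[1/2,1]$.*

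The states of our games are *nodes* $v$, one twin $\bar v$ for each node, and three states $\oplus,\odot,\ominus$. The reward is $1$ at $\oplus$, $0$ at $\ominus$, and $1/2$ at $\odot$ and at the twins. At node $v$ it is $1/2+e_v(\mathbf a)$.

We start from an action-independent kernel $P_0$ with equal rows at $v$ and $\bar v$ and uniform rows at $\oplus,\odot,\ominus$. At node $v$, the joint action $\mathbf a$ modifies this kernel by moving three kinds of signed mass:

- $\lambda_{vu}(\mathbf a)$ from $\bar u$ to $u$, for every node $u$;
- $p_v^+(\mathbf a)$ from $\odot$ to $\oplus$;
- $p_v^-(\mathbf a)$ from $\odot$ to $\ominus$.

Our choices will keep all transition probabilities positive.

**Lemma 4** (Encoding). *Fix a policy and a function $\varphi$. Let $V,Q$ be the value functions for the reward $\varphi(r)$. Put $U_v=V(v)-V(\bar v)$, $\tilde\varphi=\varphi-\varphi(1/2)$ and*
$$\psi_v=\tilde\varphi(1/2+e_v)+p_v^+\tilde\varphi(1)+p_v^-\tilde\varphi(0).$$
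*Then*
$$Q(v,\mathbf a)-V(\bar v)=\psi_v(\mathbf a)+\sum_u\lambda_{vu}(\mathbf a)U_u,$$
*and $U_v$ is the average of this expression under the policy at $v$. If $P_0$ is uniform, the long-run average of $\varphi(r)$ is $S^{-1}\sum_vU_v$ plus a term independent of the policy.*

Both lemmas are proved in Appendix A.3.

### 5.2 One agent and arbitrary step sizes

The nodes are pairs $(k,j)$ with $1\le k\le n$ and $-M\le j\le M$. We call $(k,j)$ switch $j$ of level $k$, and write $x_{k,j}$ for its probability of on. Set
$$S=2n(2M+1)+3,\qquad\Lambda=2S,\qquad H=M-1,\qquad\chi=2\beta S^{-5}.$$
Switch $j$ has threshold $\xi_j=j-\frac12+H/\Lambda$ on levels $k<n$, and $\xi_j=j-1$ on level $n$.

Given a real input $d_1=z$, define
$$w_{k,j}=(x_{k,j}-\tfrac12)(d_k-\xi_j),\qquad d_{k+1}=H+\Lambda\Big(2\sum_j(-1)^jw_{k,j}-M-1\Big).\tag{4}$$
The function $F(x,z)=\sum_{k,j}\Lambda^{2-2k}w_{k,j}$ is affine in $z$. By the chain rule its slope is $B_1$, where $B_{n+1}=0$ and
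$$B_k=\sum_j(x_{k,j}-\tfrac12)\big(1+2(-1)^jB_{k+1}/\Lambda\big).\tag{5}$$

**Lemma 5** (Realization). *There is a one-agent game with state-dependent rewards in $\{0,\frac12,1\}$ and all transition probabilities in $[\frac1{2S},\frac3{2S}]$ such that $\eta^\theta=\frac12+S^{-3}B_1$. Moreover, for the reward $\varphi_z(r)=r-\beta(r-\frac12-S^{-3}z)^2$:*

*(i) the on action value minus the off action value at $(k,j)$ is $\chi\Lambda^{2-2k}(d_k-\xi_j)$;*

*(ii) the long-run average is $\chi F(x,z)/S$ plus a term independent of the policy.*

In particular $f^\theta=\varphi_{B_1}(r)$, so the algorithm always operates with $d_1=B_1$.

The mechanism is a chain reaction. Turning on a switch raises the input of its level almost to the next threshold, and the next level must supply the remainder. After an even switch, that level must be turned on by the same chain reaction. After an odd switch, it must be turned off again. Each level therefore multiplies the number of moves by about $M$ and divides the gradient by $\Lambda^2$.

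The next lemma shows that the algorithm cannot stop early.

**Lemma 6** (No early stationarity). *Every policy with $B_1\le H$ satisfies $\mathrm{ST}\ge\epsilon_n:=\chi\Lambda^{2-2n}/(48S)$.*

Let $X_k=\sum_jx_{k,j}$. A *$k$-run* is an interval of iterations on which $d_k=B_k$, which starts with $X_k\le8$ and ends with $B_k>H$.

**Lemma 7** (Multiplication of runs). *For any step sizes, each $k$-run with $k<n$ contains $M/2$ disjoint $(k+1)$-runs. The step sizes within an $n$-run sum to at least $1/(6M\epsilon_n)$.*

These lemmas give our main result. The proofs are in Appendices A.4–A.7.

**Theorem 2.** *Fix $\beta>0$ and $0<p<1/2$. There is a constant $C$ such that, for every sufficiently small $\epsilon$, some one-agent game has the following properties.*

1. *It has $S,A\le(\log(1/\epsilon))^C$, rewards in $\{0,\frac12,1\}$, and all transition probabilities in $[\frac1{2S},\frac3{2S}]$.*
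2. *From the uniform policy, every step-size sequence with $T_\epsilon<\infty$ satisfies $K_\epsilon\ge\epsilon^{-p}$.*

*Property 2 also holds with probability at least $1-1/S$ for a uniformly random initial policy.*

The game does not depend on the step sizes, so the theorem covers adaptive schedules and line searches. Every schedule needs $\epsilon^{-p}$ iterations, and a constant step size $\alpha$ needs $\epsilon^{-1-p}/\alpha$. Taking $\alpha=1/L_J$ contradicts the iteration bound in Theorem 1 of Hu and Xia (2025b). Adding agents whose actions have no effect extends the conclusion to every $N$.

### 5.3 Two agents in an additive game

When two agents both affect an additive reward, its square contains a product of their actions. We use this product to build a chain reaction that divides the gradient by only $O(S)$ per level.

The nodes are now $(k,j)$ with $1\le k\le n$ and $1\le j\le M$, and we call them *latches*. The agents play on with probabilities $x_{k,j}$ and $y_{k,j}$. For this construction, set
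$$S=2nM+3,\quad\Lambda=32S,\quad c=S^{-4},\quad g=c^5,\quad\chi=\beta c,\quad u_{k,j}=\Lambda^{-k}(1-2/M)^j.$$

The level inputs are $d_1=1$ and $d_{k+1}=\sum_{j=1}^M(-1)^{j+1}w_{k,j}$. Suppressing the index $k$, put $w_0=d$ and
$$\begin{aligned}w_j&=x_jG_j+y_jY_j,\\G_j&=c(w_{j-1}-1)+g\Gamma_j,\\Y_j&=(1+c)(x_j+w_{j-1}-1)-c.\end{aligned}\tag{6}$$
Here $\Gamma_j=w_{k+1,M}-\frac12$ if $j$ is even and $k<n$, and $\Gamma_j=\frac12$ otherwise. The *drifts* of $x_j$ and $y_j$ are $G_j+(1+c)y_j$ and $Y_j$, respectively.

**Lemma 8** (Realization). *There is a two-agent additive game with all transition probabilities at least $S^{-2}$ and the following property. For every policy, (6) has a solution for which each agent's on-minus-off gradient at node $v$ is $\pi^\theta(v)\chi u_v$ times its drift.*

We always use this solution. Informally, a latch can turn on only after its predecessor. An odd latch turns on slowly, which gives the next level time to reset. An even latch waits until the next level has finished.

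**Lemma 9** (No early stationarity). *If $\mathrm{ST}<\epsilon_n':=cg^2\chi\Lambda^{-n}$, then $w_{1,M}\ge0.9$.*

Call level $k$ *powered* if $|d_k-1|\le kS^2g$. Call a latch *off* if $x=y=0$, and *on* if $x=y=1$. A *$k$-pass* is an interval of iterations on which level $k$ is powered, which starts with its latches $2,\dots,M$ off and ends with $w_{k,M}>1/4$.

**Lemma 10** (Multiplication of passes). *Let all $\alpha_t\le1$. Each $k$-pass with $k<n$ contains $M/2-1$ disjoint $(k+1)$-passes. The step sizes within an $n$-pass sum to at least $\Lambda^n/\chi$. If $x_{1,1},y_{1,1}\le g$ initially and $w_{1,M}\ge0.9$ at iteration $T$, then $[0,T]$ contains a $1$-pass.*

Appendices A.8–A.11 prove these lemmas and the resulting bound.

**Theorem 3.** *Fix $\beta>0$ and $0<p<1$. There is a constant $C$ such that, for every sufficiently small $\epsilon$, some two-agent additive game has the following properties.*

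1. *It has $S,A\le(\log(1/\epsilon))^C$ and all transition probabilities at least $S^{-2}$.*
2. *From the uniform policy, every sequence of step sizes in $(0,1]$ with $T_\epsilon<\infty$ satisfies $K_\epsilon\ge\epsilon^{-p}$.*

*Property 2 also holds with probability at least $1-1/S$ for a uniformly random initial policy.*

Thus the exponent in Theorem 1(b) is optimal. Since $D\le S^2$, Theorem 1(a) shows that the same games have polylogarithmic $K_\epsilon$ when the variance term is removed.

## 6 Conclusion and discussion

We have determined the worst-case exponent of MV-IPGA with small constant steps. It is $3/2$ in separable games and $2$ in general, already for two-agent additive games. In separable games, large steps are safe and lower the exponent to $1/2$, which no schedule improves.

The lower bounds concern this algorithm with exact gradients. The examples are general MV-TSGs, as in the convergence theorem of Hu and Xia (2025b), and are not instances of their storage model. That model has additive rewards but non-additive transitions, and its exponent remains open. We also leave open the effect of large steps in games that are not separable.

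## Appendix A: Proofs

### A.1 Proof of Lemma 2

In any game, $\theta_i^+$ maximizes
$$\langle\theta_i'-\theta_i,\nabla_{\theta_i}J\rangle-\|\theta_i'-\theta_i\|^2/(2\alpha)$$
over policies $\theta_i'$. Call the maximum $m_i\ge0$. For an agent attaining $\mathrm{ST}$, move a fraction $\rho=\min\{1,\alpha\,\mathrm{ST}/(2S)\}$ toward a policy attaining it. Squared distances between policies are at most $2S$, so
$$\max_im_i\ge\rho\,\mathrm{ST}-\rho^2S/\alpha\ge\frac{\mathrm{ST}\min\{1,\alpha\,\mathrm{ST}\}}{4S}.\tag{7}$$

Under the hypotheses, $Q^\theta(s,\cdot)$ is a sum of functions of single actions. Lemma 1 therefore gives
$$J(\theta')-J(\theta)=\sum_{i,s}\frac{\pi^{\theta'}(s)}{\pi^\theta(s)}\langle\theta'_{i,s}-\theta_{i,s},\nabla_{\theta_{i,s}}J\rangle+\beta(\eta^{\theta'}-\eta^\theta)^2.$$
The ratios lie in $[1/D,D]$. Bounding each inner product by its nonnegative maximum proves (2).

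For $\theta'=\theta^+$, every inner product is nonnegative because the projection acts separately in each state. Hence (7) gives (3). Finally, the unilateral deviation attaining $\mathrm{ST}$ also makes every inner product nonnegative. It gains at least $\mathrm{ST}/D$, so $\mathrm{ST}\le D(1+\beta)$. ∎

### A.2 Proof of Theorem 1

(a) Fix $\delta=2^j\epsilon$ with $j\ge0$. Divide $[0,1]$ into $1+\lfloor\sqrt{\beta/\delta}\rfloor$ equal intervals. Group the iterations with $\delta<\mathrm{ST}\le2\delta$ by the interval containing their mean reward.

By (2), two values of $J$ in one group differ by at most $3ND\delta$. By (3), $J$ never decreases, and an iteration in the group gains at least $\delta\min\{1,\alpha_t\epsilon\}/(4SD)$. Hence the terms $\min\{1,\alpha_t\epsilon\}$ of the group that precede any given member sum to at most $12NSD^2$. The whole group contributes at most $13NSD^2$ to $K_\epsilon$.

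At most $\log_2(2D(1+\beta)/\epsilon)$ values of $j$ occur, and $\sum_{j\ge0}2^{-j/2}\le4$. Summing over the groups proves (a).

(b) Smoothness gives $J(\theta^+)-J(\theta)\ge\sum_im_i$. Apply (7) and sum over $t<T_\epsilon$. ∎

### A.3 Proof of Lemmas 3 and 4

For Lemma 3, subtract the common off entry from the gradient. For some $\mu$ between $0$ and $\Delta$, the projection is $x^+=(x+\Delta-\mu)_+$, with $\theta_a^+=(\theta_a-\mu)_+$ for the off actions.

If $\Delta\ge0$, then $x^+-x=\Delta-\mu=\sum_a\min\{\theta_a,\mu\}$. Either $x^+=1$, in which case $\omega=1$ works, or some $\theta_a>\mu$, in which case $\Delta-\mu\ge\Delta/2$. If $\Delta<0$, then either $x^+=0$ and $\omega=1$ works, or $x^+-x=\Delta(A-1)/A$.

For Lemma 4, the equal rows at the three special states give $V(\oplus)-V(\odot)=\tilde\varphi(1)$ and $V(\ominus)-V(\odot)=\tilde\varphi(0)$. Subtracting the Poisson equation at $\bar v$ from the equation for $Q(v,\mathbf a)$ gives the displayed formula. Averaging it over $\mathbf a$ gives $U_v$.

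If $\bar\varphi$ is the long-run average, the Poisson equation at $\bar v$ also gives
$$V(v)+\bar\varphi=\varphi(1/2)+(P_0V)(v)+U_v.$$
Sum these equations together with the Poisson equations at all other states. When $P_0$ is uniform, the terms $V$ and $P_0V$ cancel, which proves the last claim. ∎

### A.4 Proof of Lemma 5

Let $W_{k,j}=\Lambda^{2-2k}w_{k,j}$. By (4), $W_v$ is the policy average of an expression
$$o_v(a)+zb_v(a)+\sum_u\lambda_{vu}(a)W_u.$$
Here $b_v(a)=a-\frac12$ on level 1 and $b_v=0$ elsewhere, and $|o_v|\le S$. The coefficient $\lambda_{vu}$ is $\pm1/\Lambda$ when $u$ is in the level preceding $v$, and zero otherwise. The system is triangular, so its solution is unique.

Use these coefficients with uniform $P_0$, with $e_v=0$, and with
$$p_v^+-p_v^-=2S^{-2}b_v,\qquad p_v^++p_v^-=4(S^{-2}b_v-\chi o_v)/\beta.$$
For large $n$, every transition probability is within $1/(2S)$ of $1/S$.

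For $\varphi(r)=r$, Lemma 4 has $\psi_v=S^{-2}b_v$. Thus $U_v=S^{-2}\partial_zW_v$. The policy-independent term is the uniform average of the rewards, so $\eta^\theta=\frac12+S^{-3}B_1$.

For $\varphi=\varphi_z$,
$$\psi_v=(p_v^+-p_v^-)(\tfrac12+\beta S^{-3}z)-\tfrac\beta4(p_v^++p_v^-)=\chi(o_v+zb_v).$$
Hence $U_v=\chi W_v$, and Lemma 4 gives (i) and (ii). ∎

### A.5 Proof of Lemma 6

We first record some identities. We omit the index $k$ and use primes for level $k+1$. Let $\kappa=(M+1)/\Lambda=O(1/n)$. Downward induction in (5) gives $|B|\le M+1$, because the weights are positive and sum to $2M+1+2B'/\Lambda$. It also gives
$$|B+M+\tfrac12-X|\le\kappa(2X+1).\tag{8}$$

The sum $\sum_l(-1)^l|j-l|$ equals $M$ at $j=-M$ and changes by $(-1)^j$ when $j$ increases by one. It is therefore $M$ for even $j$ and $M+1$ for odd $j$. Suppose that $k<n$, that $x_l=1$ for $l<j$, and that $x_l=0$ for $l>j$. Then
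$$B=j-\tfrac12+x_j+(-1)^j(2x_j-1)B'/\Lambda,\tag{9}$$
$$d'=\begin{cases}H-\Lambda+\Lambda(2x_j-1)(d-\xi_j),&j\text{ even},\\H-\Lambda(2x_j-1)(d-\xi_j),&j\text{ odd}.\end{cases}\tag{10}$$
These formulas cover the case $X=0$ if we take $j=-M-1$ and $x_j=1$. For even $j$ and $x_j=1$, they give
$$d'=\Lambda(d-j-\tfrac12),\qquad B'-d'=\Lambda(B-d).\tag{11}$$

Call a level *greedy* if $x_j=1$ when $d>\xi_j$ and $x_j=0$ otherwise. We claim that if levels $k,\dots,n$ are greedy and $d_k\le H$, then
$$B_k-d_k\ge\tfrac12\Lambda^{k-n}.\tag{12}$$
We use downward induction. Let $j\le M-1$ be the last switch that is on, with $j=-M-1$ if there is none. Then $d\le\xi_{j+1}$.

- If $k=n$, then $d\le j$ and $B=j+\frac12$.
- If $k<n$ and $j$ is even, then (11) gives $d'\le H$, and (12) follows by induction.
- If $k<n$ and $j$ is odd, then $B-d=(\xi_{j+1}-d)-(H+B')/\Lambda$. When $\xi_{j+1}-d\ge\frac12$, this is at least $\frac12-2\kappa$. Otherwise $d'\le H-\Lambda/2$, which is below every threshold. Then $X'=0$ and $B'\le-M$, so $B-d\ge1/\Lambda$.

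This proves (12).

Now take any policy $x$ with $z=B_1(x)\le H$, and put $\sigma=\frac12\Lambda^{1-n}$. Choose $x^*$ level by level to be greedy for the input $z-\sigma/2$. By Lemma 5(i), it satisfies the Bellman optimality equation for the reward $\varphi_{z-\sigma/2}$. It therefore maximizes $F(\cdot,z-\sigma/2)$. Using (12),
$$F(x^*,z)-F(x,z)\ge\tfrac\sigma2\big(B_1(x^*)-z\big)\ge\sigma^2/4.$$
By Lemma 5(ii), $\chi/S$ times the left side equals $J(x^*)-J(x)-\beta(\eta^{x^*}-\eta^x)^2$. Since $D\le3$, inequality (2) bounds this by $3\,\mathrm{ST}(x)$. Hence $\mathrm{ST}(x)\ge\chi\sigma^2/(12S)=\epsilon_n$. ∎

### A.6 Proof of Lemma 7

By Lemmas 3 and 5, the updates on level $k$ are
$$x_j^+=\operatorname{clip}\big(x_j+\omega h_t(d-\xi_j)\big),\qquad h_t=\frac{\alpha_t\chi\Lambda^{2-2k}}{4S},$$
where $\omega\in[1,6]$ may vary with the switch and the iteration. We call the sum of the $h_t$ over an interval its *duration*.

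Suppose that $d\le B$ and $X\le q$ for an integer $q\le20$. By (8), at most $q+1$ switches can rise, and each has $d-\xi_j\le q+1$. Thus
$$X^+-X\le\min\{q+1,\;6(q+1)^2h_t\}.\tag{13}$$

Consider a $k$-run $[t_0,t_1]$.

*Step 1: clearing the upper switches.* While the duration since $t_0$ is less than $2/M$, (13) gives $X\le8+1200/M\le9$. One further step gives $X\le19$, so $B\le H$ still holds. The duration therefore first reaches $2/M$ at some $t_2<t_1$.

For $k=n$ we have $h_t=12\alpha_t\epsilon_n$, which proves the second assertion of the lemma.

Assume $k<n$ from now on. Before $t_2$, every switch $j\ge0$ has $d-\xi_j\le-M/2$. All these switches are therefore zero at $t_2$.

*Step 2: crossing a threshold.* For $0\le j\le M-1$, let $\tau_j$ be the first iteration after $t_2$ with $d>\xi_j$. Since $\xi_j<H$, we have $\tau_j\le t_1$. Switches $l\ge j$ are zero on $[t_2,\tau_j]$.

Whenever all switches above $j$ are zero, (5), (9) and $d=B$ give
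$$d-\xi_j=x_j+\frac{(-1)^j(2x_j-1)B'-H}{\Lambda}-\sum_{l<j}(1-x_l)\Big(1+\frac{2(-1)^lB'}\Lambda\Big).\tag{14}$$
At $\tau_j$, the left side is positive and $x_j=0$. Since $|B'|\le H+2$, at that iteration
$$(-1)^{j+1}B'>H,\qquad E:=\sum_{l<j}(1-x_l)\le3/\Lambda.\tag{15}$$
In particular, the $\tau_j$ are strictly increasing.

*Step 3: starting an even switch.* Fix an even $j$ with $0\le j\le M-2$, and work on $[\tau_j,\tau_{j+1}]$. By (8) and (15), this interval starts with $X'\le2$ and ends with $B'>H$.

As long as $E\le3/\Lambda$, equation (14) gives $|d-\xi_j-x_j|\le3\kappa$. Then $d-\xi_l\ge\frac12$ for all $l<j$, so $E$ does not increase. These bounds therefore hold throughout the interval.

Suppose that $x_j<\frac12$. Then $(2x_j-1)(d-\xi_j)\le3\kappa$. The incomplete lower switches change (10) by at most $2\Lambda E(2M+2)\le12\kappa\Lambda$. Hence
$$d'\le H-\Lambda+15\kappa\Lambda\le H-\Lambda/2,$$
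and no switch of level $k+1$ rises. Consequently $x_j$ first reaches $\frac12$ at some $t_3<\tau_{j+1}$, and $X'\le2$ at $t_3$.

Before $t_3$, a step raises $x_j$ by at most $6h_t$. The duration of $[\tau_j,t_3]$ is thus at least $1/12$. This suffices to raise every lower switch to one, so $E=0$ from $t_3$ onward.

*Step 4: obtaining the next run.* From $t_3$ onward, $d-\xi_j\ge\frac13$ and $x_j$ does not decrease. By (10) and (14),
$$d'\le H-\Lambda+\Lambda(d-\xi_j)=B'-(1-x_j)(\Lambda+2B')\le B'.$$
So (13) applies to level $k+1$, with $h_t/\Lambda^2$ in place of $h_t$.

While the duration since $t_3$ is less than $2$, we have $X'\le2+192/\Lambda^2\le3$. One further step gives $X'\le7$. The duration therefore first reaches $2$ at some $t_4<\tau_{j+1}$, with $X'\le7$.

On $[t_4,\tau_{j+1}]$ we have $x_j=1$, and so $d'=B'$ by (11). This interval is a $(k+1)$-run. The $M/2$ choices of $j$ give disjoint runs. ∎

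### A.7 Proof of Theorem 2

Take $A=S^2$. The uniform policy has $X_1\le1/S$. For a uniformly random policy, $\mathbb EX_1\le1/S$, so $X_1\le8$ with probability at least $1-1/S$.

Choose $m$ with $m/(2m+2)>p$, and let $n$ be largest with $\epsilon_n>\epsilon$. If $T_\epsilon<\infty$, Lemma 6 shows that $[0,T_\epsilon]$ is a $1$-run. By Lemma 7 it contains $(M/2)^{n-1}$ disjoint $n$-runs, and
$$K_\epsilon\ge(M/2)^{n-1}\frac{\epsilon}{6M\epsilon_n}.$$

Since $S=\Theta(n^{m+1})$, we have $\log(1/\epsilon_n)=(2m+2+o(1))\,n\log n$. The same expression holds for $\log(1/\epsilon)$, because $\epsilon_{n+1}\le\epsilon<\epsilon_n$. The lower bound is therefore $\epsilon^{-m/(2m+2)+o(1)}$, and $S$ and $A$ are polylogarithmic in $1/\epsilon$. ∎

### A.8 Proof of Lemma 8

Put $W_v=u_vw_v$. By (6), $W_v$ is the policy average of an expression $o_v(\mathbf a)+\sum_{v'}\lambda_{vv'}(\mathbf a)W_{v'}$. Every $\lambda_{vv'}$ is affine in $(a_1,a_2)$. Also $|o_v|\le3$, and the only non-affine term of $o_v$ is $(1+c)u_va_1a_2$.

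From $(k,j)$ with $j\ge2$, and from its twin, let $P_0$ go to the twin of $(k,j-1)$ with probability $1-1/M$ and to a uniform state otherwise. All other rows are uniform. Since $(1-2/M)^M\ge1/8$, the nonzero coefficients satisfy these bounds:

- The coefficient of $(k,j-1)$ at $(k,j)$ is $(1-2/M)(ca_1+(1+c)a_2)\in[0,1-1/M]$.
- The coefficients of level $k-1$ at $(k,1)$ have modulus at most $16/\Lambda=1/(2S)$.
- The coefficient of $(k+1,M)$ at $(k,j)$ has modulus at most $8\Lambda g\le1/(2MS)$.

Define
$$e_v=(a_1-a_2)\sqrt{c(1+c)u_v/2},\qquad p_v^+-p_v^-=-2e_v,\qquad p_v^++p_v^-=-4(c\,o_v+e_v^2).$$
The terms $a_1a_2$ cancel in $c\,o_v+e_v^2$, so the game is additive. Moreover $e_v,p_v^\pm=O(S^{-2})$. For large $n$, all rewards lie in $[0,1]$ and all transition probabilities are at least $1/(2MS)\ge S^{-2}$.

Put $e_s=0$ outside the nodes. By stationarity,
$$\eta^\theta-\tfrac12=\mathbb E_\theta\big[e_s+\tfrac12P(\oplus|s,\mathbf a)-\tfrac12P(\ominus|s,\mathbf a)\big]=0.$$
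For $\varphi(r)=r-\beta(r-\frac12)^2$, Lemma 4 now has $\psi_v=-\beta e_v^2-\frac\beta4(p_v^++p_v^-)=\chi o_v$. Thus $w_v=U_v/(\chi u_v)$ solves (6), and Lemma 1 gives the gradients. ∎

### A.9 Proof of Lemma 9

We first establish bounds that are also used in Appendix A.10. All implied constants are absolute, and primes again denote level $k+1$.

Let $R\ge1$ be the maximum of all $|w_{k,j}|$, including $j=0$. By (6), $|w_j-y_jw_{j-1}|\le1+8cR$. Unroll this recursion. An alternating sum of a nonincreasing sequence in $[0,1]$ has modulus at most one, so both $|w_j|$ and $|d'|$ are at most $|d|+M(1+8cR)$. Hence $R\le1+nM(1+8cR)$, which gives $R\le S$. Consequently
$$|\Gamma_j|\le2S,\qquad G_j=O(cS),\qquad w_j=y_j(x_j+w_{j-1}-1)+O(cS).\tag{16}$$

Put $\delta=S^3g$, so that $c\delta=g/S$, and let $q_j=\prod_{l\le j}x_ly_l$. Since $M\le S/(2n)$, any error $O(MSg)$ is at most $S^2g$ for large $n$. We need four facts.

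**(F1)** *In a powered level, $w_j\le q_j+\delta$.*

The value $w_j$ averages the four pure payoffs in (6). The payoff at $(1,1)$ is
$$w_{j-1}+2c(w_{j-1}-1)+g\Gamma_j.\tag{17}$$
If $w_{j-1}\le1+\delta$, the other three are at most $O(Sg)$, and so $w_j\le x_jy_jw_{j-1}+O(Sg)$. Induction proves the claim.

**(F2)** *In a powered level, suppose that $x_l,y_l\ge1-g$ for all $l\le j$. Then $|w_l-1|\le\delta$ for $l\le j$, and*
$$\Big|\sum_{l=1}^j(-1)^{l+1}w_l-\mathbf 1_{\{j\text{ odd}\}}\Big|\le kS^2g+O(MSg).$$
*If also $k<n$ and $w_l=O(Sg)$ for all $l>j$, then level $k+1$ is powered for odd $j$, and $|d'|\le\delta$ for even $j$.*

Indeed, (17) gives $w_l-w_{l-1}=O(Sg)$ inductively. Pairing consecutive terms bounds the alternating sum.

**(F3)** *In a powered level with $q_j\ge0.9$, both drifts of every latch $l\le j$ are at least $1/2$.*

By (16) and induction, $(1-w_{l-1})_+\le\sum_{l'<l}(2-x_{l'}-y_{l'})+o(1)$. Since $1-x\le\ln(1/x)$, this gives $Y_l\ge1-\ln(1/q_l)-o(1)\ge\frac12$. The other drift is at least $0.9-o(1)$.

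**(F4)** *In any level, if $w_j\le c/4$ for some $j\ge0$, then $G_l,Y_l\le-c/2$ and $w_l\le0$ for all $l>j$.*

This follows directly from (6) by induction on $l$.

Now suppose that $\mathrm{ST}<\epsilon_n'$. Since $\pi^\theta(v)u_v\ge c\Lambda^{-n}$, every variable $x$ of either agent, with drift $\Delta$, satisfies
$$(1-x)\Delta\le g^2,\qquad-x\Delta\le g^2.\tag{18}$$
We show by downward induction on $k$ that every powered level has $w_M\ge0.9$.

If all variables of the level are at least $1-g$, then (F2) applies. Otherwise, let $j$ be the first latch with a smaller variable. By (F2), $|w_{j-1}-1|\le\delta$, so $|G_j-g\Gamma_j|\le g/S$.

If $x_j\ge\frac12$, then $Y_j\ge\frac13$, and (18) gives $y_j\ge1-3g^2$. The drift of $x_j$ is then at least $\frac12$, so $x_j\ge1-2g^2$. This contradicts the choice of $j$.

Thus $x_j<\frac12$, and (18) gives $G_j+(1+c)y_j\le2g^2$. It follows that $\Gamma_j<\frac14$, so $j$ is even, $k<n$ and $w_M'<\frac34$. It also follows that $y_j=O(Sg)$ and $w_j=O(Sg)$.

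For $l>j$, (F4) and (18) give
$$-y_lY_l\le g^2,\qquad y_l\le2g^2/c,\qquad-x_lG_l\le g^2+2y_l.$$
Hence $|w_l|\le g$. Applying (F2) to the odd index $j-1$ shows that level $k+1$ is powered. By induction $w_M'\ge0.9$, a contradiction.

Level 1 is always powered, so the lemma follows. ∎

### A.10 Proof of Lemma 10

Measure time on level $k$ by the sum of $h_t=\alpha_t\chi\Lambda^{-k}\le1$. By Lemmas 3 and 8, a variable moves by $\omega h_t$ times its drift and is then clipped, with $\omega\in[c,1]$. This gives three timing rules.

- *Completion.* In a level that remains powered, once $q_j\ge0.9$, latches $1,\dots,j$ turn on within time $1/c$ and stay on. This follows from (F3).
- *Reset.* While $w_j\le c/4$, all later latches turn off within time $5c^{-2}$ and stay off. By (F4), first $y_l$ and then $x_l$ falls at rate at least $c^2/2$.
- *Delay.* Let $j$ be odd, let $x_j,y_j\le g$ initially, and suppose that $w_{j-1}\le1+2\delta$ persists. Then for time $c^{-4}/20$ we have $x_j\le c/4$ and $w_j\le g$, and $y_j$ does not rise. Indeed, while $x_j\le c/4$, we have $Y_j<0$ and $G_j\le g$, and the drift of $x_j$ is at most $3g$.

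Consider a $k$-pass. For $j\ge2$, let $\tau_j$ be its first iteration with $G_j>0$. By (F1), an off latch has $Y_j<0$, so latch $j$ stays off through $\tau_j$. The pass ends with $q_M>0$, so every $\tau_j$ exists.

At $\tau_j$ we have $w_{j-1}>1-2Sg/c$, and (F1) gives $q_{j-1}\ge0.9$. Thus the $\tau_j$ are strictly increasing.

Fix an odd $j$ with $3\le j\le M-1$. A delay begins at $\tau_j$. During it, (F4) gives $G_{j+1}<0$ and $w_M\le0$, so it ends before $\tau_{j+1}$. In particular, the pass lasts at least one time unit. For $k=n$, this proves the bound on the step sizes.

Let $k<n$. Within time $1/c$ of $\tau_j$, all earlier latches are on. For the rest of the delay, $y_j=0$, $w_j=O(g)$, and the later latches are off. By (F2), $|d'|\le\delta\le c/4$. Level $k+1$ therefore resets within further level-$k$ time $5\Lambda c^{-2}\le c^{-3}$, before the delay ends.

Let $t'\le\tau_{j+1}$ be the first iteration with $q_j\ge0.9$. From the reset through $\tau_{j+1}$, (F1) and (F2) give
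$$d'\le q_j+2\delta.$$
Before $t'$ this is at most $0.95$. The first latch of level $k+1$ then has negative drifts, so that entire level remains off through $t'$.

From $t'$ onward, the delay rule applies to the first latch of level $k+1$. During this delay, the other latches of that level remain off by (F4). Hence $w_M'=0$ and $G_{j+1}\le g/S-g/2<0$. Meanwhile, latch $j$ of level $k$ turns on within time $1/c$, which is shorter than the delay. This happens at some $t''<\tau_{j+1}$.

On $[t'',\tau_{j+1}]$, level $k+1$ is powered by (F2). Its latches $2,\dots,M$ are off at $t''$. At $\tau_{j+1}$, the inequality $G_{j+1}>0$ gives $w_M'>\frac12-\frac1S>\frac14$. The interval is therefore a $(k+1)$-pass. The $M/2-1$ choices of $j$ give disjoint passes.

Finally, suppose that $x_{1,1},y_{1,1}\le g$ initially. The delay rule applies to the first latch of level 1. During the delay, $w_{1,M}\le0$ and latches $2,\dots,M$ reset. The interval from this reset to $T$ is a $1$-pass. ∎

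### A.11 Proof of Theorem 3

Take $A=2S/g=2S^{21}$. The uniform policy has $x_{1,1},y_{1,1}\le g$. By Markov's inequality, so does a uniformly random policy with probability at least $1-1/S$.

Choose $m$ with $m/(m+1)>p$, and let $n$ be largest with $\epsilon_n'>\epsilon$. Then $\log(1/\epsilon)=(m+1+o(1))\,n\log n$, so $S$ and $A$ are polylogarithmic in $1/\epsilon$. If $T_\epsilon<\infty$, Lemmas 9 and 10 give
$$K_\epsilon=\epsilon\sum_{t<T_\epsilon}\alpha_t\ge\epsilon\,(M/2-1)^{n-1}\Lambda^n/\chi=\epsilon^{-m/(m+1)+o(1)}.$$
This exceeds $\epsilon^{-p}$ for all sufficiently small $\epsilon$. ∎
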